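# When Does RLVR Collapse for Good? From Robbins–Monro Conditions to an Exact Learning-Rate Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning with Verifiable Rewards (RLVR) tends to concentrate a policy on a few correct responses. For tabular softmax policies, finite-sample training is known to collapse almost surely onto one correct response when the learning rates satisfy the Robbins–Monro conditions. For REINFORCE, we replace square summability by an explicit series test. The test is sufficient for all bounded, non-summable schedules, and it is also necessary for nonincreasing ones. If the series converges, one correct response wins, and we determine the exponent at which the others vanish. If it diverges, every correct response takes almost all of the probability infinitely often. With $m$ incorrect responses and learning rates of order $k^{-\gamma}$, $0\le\gamma\le1$, collapse occurs exactly when $\gamma\ge 1/(m+2)$, whereas the Robbins–Monro conditions require $\gamma>1/2$.

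## 1 Introduction

RLVR trains a language model on the verdicts of an automatic checker, usually with a variant of REINFORCE (Williams, 1992) or GRPO (Shao et al., 2024). Since the checker scores all correct responses equally, the training dynamics alone decide how probability is shared among them. Experiments repeatedly find that this sharing becomes very uneven (Lochab et al., 2026; d'Aliberti et al., 2026).

Anonymous (2026, Theorem 1) gives a pathwise explanation. If the learning rates satisfy $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$, a tabular softmax policy converges almost surely to one correct response, and hence to one semantic class. The second condition makes the total sampling noise finite, so that training follows a differential equation. It excludes even the schedule $\eta_k\propto k^{-1/2}$. Once the total noise is infinite, a discarded response might come back, which raises the question:

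*For which learning rates is the collapse permanent?*

The answer for REINFORCE is an explicit series that depends only on the schedule and the number of incorrect responses. The group size, the initialization and the number of correct responses (at least two) play no role. Our contributions are as follows.

- We prove a zero–one law for collapse over all nonincreasing schedules, decided by this series. The collapse half needs no monotonicity (Theorem 1).
- We find the exact exponent at which the losing correct responses vanish (Theorem 1).
- We classify all power-law schedules. The critical decay exponent is $1/(m+2)$, and the critical schedule itself collapses (Corollary 1).

The argument also removes square summability for GRPO (Theorem 2), so both cases of the earlier theorem are covered.

## 2 Related Work

**Diversity collapse in RLVR.** One group of results studies expected updates, under which the more likely of two equally rewarded responses gains on the other (Sinha et al., 2026; Rad et al., 2026; d'Aliberti et al., 2026). Lochab et al. (2026) express this feedback as a positive drift of the sampled log-ratio. Huang et al. (2026) obtain high-probability concentration over a finite horizon, for small learning rates and long trajectories. The closest work is Anonymous (2026), whose model and drift computation we adopt, and which proves almost-sure collapse by stochastic approximation. These works give sufficient conditions for concentration. Our result locates the boundary between permanent collapse and its failure.

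**Stochastic gradient bandits.** With distinct mean rewards, softmax REINFORCE converges to the best action at any constant learning rate (Mei et al., 2024). Robertson et al. (2025) allow ties and prove that the optimal actions jointly receive all the mass. As we recall, they also note that a constant rate need not give a one-hot limit, and we claim no novelty for that observation. Conservation of the logit sum and potential functions of the logits are familiar tools in this literature (Baudry et al., 2025; Lattimore, 2026). For a different two-armed scheme, Lamberton et al. (2004) show that the schedule decides whether the wrong arm can win. In our setting accuracy tends to one on both sides of the threshold, and the schedule decides whether the choice among correct responses ever becomes final.

## 3 When Is Semantic Collapse Permanent?

This section fixes the model and explains informally where a threshold comes from. It then states the exact test and evaluates it on standard schedules.

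### 3.1 The training model and a heuristic threshold

Fix a prompt with finitely many responses. A set $\mathcal S_+$ of $s\ge2$ responses has reward $1$, and a set $\mathcal S_-$ of $m\ge1$ responses has reward $0$. The policy is $\pi_{k,i}\propto e^{\theta_{k,i}}$, with an arbitrary fixed $\boldsymbol\theta_0$. Step $k$ draws $G\ge1$ independent responses $Y_k^{(1)},\dots,Y_k^{(G)}$ from $\boldsymbol\pi_k$ and sets

$$\boldsymbol\theta_{k+1}=\boldsymbol\theta_k+\eta_k\boldsymbol g_k,\qquad \boldsymbol g_k=\frac1G\sum_{j=1}^G\widehat A_k^{(j)}\big(\boldsymbol e_{Y_k^{(j)}}-\boldsymbol\pi_k\big).\tag{1}$$

The learning rates $\eta_k>0$ are deterministic. For REINFORCE, $\widehat A_k^{(j)}$ is the reward. For GRPO, it is the reward standardized within the group. As in Anonymous (2026), $k$ then counts only *effective* groups, those containing both reward values, and $G\ge2$.

Write $R_k=\sum_{i\in\mathcal S_+}\pi_{k,i}$ for the accuracy and $p_{k,i}=\pi_{k,i}/R_k$, $i\in\mathcal S_+$, for the distribution given success. For any partition of $\mathcal S_+$ into semantic classes, let $\nu^+_{k,z}=\sum_{i\in z}p_{k,i}$ be the mass of class $z$. We say that training *collapses* if $\boldsymbol p_k$ converges to a point mass. Define

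$$\alpha=\frac m{m+1},\qquad T_k=e+\sum_{j<k}\eta_j,\qquad W_k=1+\sum_{j<k}\eta_j^2\,T_j^{-\alpha}.\tag{2}$$

The following heuristic motivates these quantities and is not used in the proofs. Suppose one correct response leads while the other correct logits stay bounded. The logit sum is conserved, so the leader rises $m$ times as fast as each incorrect logit falls. An error rate of order $1/T_k$ then leaves each losing correct response a probability of order $T_k^{-\alpha}$, and $W_k$ measures the noise its logit receives.

One might therefore expect collapse exactly when $W_k$ is bounded. However, a loser's logit slows down as it falls, and $e^{-\theta_{k,i}}$ resembles the squared distance of a planar Brownian motion from the origin. Regaining the lead amounts to hitting a disk whose radius is a negative power of $T_k$. The integral test of Spitzer (1958) for shrinking disks suggests the criterion $\int \mathrm d\log W/\log T<\infty$.

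### 3.2 An exact test under finite-sample updates

**Assumption 1.** $\sup_k\eta_k<\infty$ and $\sum_k\eta_k=\infty$.

Call a schedule *almost nonincreasing* if $\sup_{j\le k}\eta_k/\eta_j<\infty$. This includes every schedule that is nonincreasing after a finite warm-up. Set

$$\mathcal I(\eta)=\sum_{k\ge0}\frac{\eta_k^2}{T_k^{\alpha}\,W_k\,\log T_k}.\tag{3}$$

**Theorem 1 (exact test for collapse).** *Consider REINFORCE under Assumption 1. Then $R_k\to1$ almost surely, and the following hold.*

*(a) If $\mathcal I(\eta)<\infty$, there is a random $I\in\mathcal S_+$ such that, almost surely, $\nu^+_{k,z}\to\mathbf 1\{I\in z\}$ for every class $z$. More precisely,*

$$p_{k,i}=T_k^{-\frac m{m+1}+o(1)}\quad\text{for all } i\in\mathcal S_+\setminus\{I\},\qquad 1-R_k=T_k^{-1+o(1)}.\tag{4}$$

*(b) If $\mathcal I(\eta)=\infty$ and the schedule is almost nonincreasing, then almost surely*

$$\limsup_{k\to\infty}p_{k,i}=1\quad\text{and}\quad\liminf_{k\to\infty}p_{k,i}=0\qquad\text{for all } i\in\mathcal S_+.\tag{5}$$

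*If there are at least two semantic classes, the same holds for every $\nu^+_{k,z}$.*

Appendix A contains the proof. Each term of (3) is at most $\eta_k^2$, so part (a) includes every Robbins–Monro schedule. By part (b), no weaker condition suffices among nonincreasing schedules. The next result shows that GRPO, whose correct logits never decrease, has no such threshold.

**Theorem 2 (GRPO).** *Under Assumption 1, GRPO collapses almost surely.*

### 3.3 A power-law view of the test

**Corollary 1 (all power laws).** *For REINFORCE with $\eta_k=\eta_0(k+1)^{-\gamma}$ and any $\eta_0>0$, the following holds almost surely.*

| Exponent | Behavior of $\boldsymbol p_k$ |
|---|---|
| $\gamma>1$ | converges to a distribution with full support |
| $\frac1{m+2}\le\gamma\le1$ | collapses, at the rate (4) |
| $0\le\gamma<\frac1{m+2}$ | approaches every point mass infinitely often |
| $\gamma<0$ | collapses |

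Hence a decaying power law collapses on every instance exactly when $1/3\le\gamma\le1$. At $\gamma=1/(m+2)$ we have $W_k\to\infty$, yet collapse still occurs. The test also separates schedules that share the critical exponent.

**Corollary 2 (the critical window).** *Let $\rho>0$, and suppose that for large $k$*

$$\eta_k=k^{-1/(m+2)}\exp\big(\log k/(\log\log k)^{\rho}\big).$$

*Then REINFORCE collapses with probability one if $\rho>1$, and with probability zero if $\rho\le1$.*

## 4 Method of Proof

Without square summability, the earlier comparison of $\boldsymbol p_k$ with a differential equation is unavailable. We work with the logits instead, in three steps.

**Step 1. Identifying the noise clock.** Let $Z_k$ be the softmax normalizer. Downward fluctuations of the correct logits are governed by the random clock $V_k=1+\sum_{j<k}\eta_j^2/Z_j$. Up to constant factors and errors of order $\log\log T_k$, we bound $\log V_k$ by $\log W_k$ from above and below. Only the lower bound uses monotonicity of the schedule.

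**Step 2. Selecting a winner.** When $\mathcal I(\eta)<\infty$, the correct logits can be made positive by a negligible common shift. Their softmax then majorizes their normalized values, which forces the normalized logits to converge. An anti-concentration estimate excludes limits with two leaders. It plays the role of the non-convergence theorem of Pemantle (1990), but holds for every bounded schedule.

**Step 3. Forcing a comeback.** When $\mathcal I(\eta)=\infty$, the logit of a response that never dominates must fall to a depth of order $\log W_k$, up to the errors in Step 1. This logit is a submartingale, so the fall must be balanced by paths on which it does dominate. Each such path contributes only $O(\log T_k)$. Summing this balance over time shows that these paths have full probability.

## 5 Conclusion

For tabular REINFORCE with nonincreasing, non-summable learning rates, collapse is permanent exactly when the series (3) converges. When incorrect responses are numerous, even very slow polynomial decay makes it permanent. On the other side of the threshold every correct response returns, although this does not imply that the policy is diverse at a typical time.

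The results are asymptotic and concern the tabular model. We have not proved the necessity of the test for bounded schedules that are not almost nonincreasing.

# Appendix

## A Complete Theoretical Analysis

Appendix A.1 collects the basic estimates. Appendices A.2, A.3 and A.4 carry out the three steps of Section 4, and Appendix A.5 derives the results of Section 3. Assumption 1 is in force unless stated otherwise.

### A.1 Notation and Analysis Framework

Let $\mathcal F_k$ be the history before step $k$. We write $\mathbb E_k$, $\Pr_k$ and $\operatorname{Var}_k$ for conditioning on it. Each $\mathcal F_k$ is finite, so integrability at fixed times is automatic.

The letters $c,C$ denote positive deterministic constants, which may depend on the instance, $\boldsymbol\theta_0$, $G$ and the schedule. We use two kinds of comparison:

- $x\asymp y$ means $cy\le x\le Cy$.
- $x_k\lesssim y_k$ means that, almost surely, $x_k\le Ky_k$ for all $k$, with a finite *random* $K$.

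The coordinates of $\boldsymbol g_k$ sum to zero, so we may normalize $\sum_i\theta_{k,i}=0$ for all $k$. Put

$$\bar\eta=\sup_k\eta_k,\qquad L_k=\log T_k\ge1,\qquad Z_k=\sum_ie^{\theta_{k,i}}\ge1,\qquad\varepsilon_k=1-R_k.$$

We check below that both estimators satisfy, for distinct $i,j\in\mathcal S_+$,

$$|g_{k,i}|\le1,\qquad\eta_k\mathbb E_kg_{k,i}=a_kp_{k,i},\qquad\operatorname{Var}_k(g_{k,i}-g_{k,j})\ge c\,p_{k,i}p_{k,j},\tag{6}$$

where $a_k\in(0,\eta_k]$ is $\mathcal F_k$-measurable. The accumulated drift is $\Lambda_k=1+\sum_{j<k}a_j$.

**REINFORCE update.** Let $\bar r_k$ be the mean reward of the group. For $j\in\mathcal S_-$ we have $g_{k,j}=-\bar r_k\pi_{k,j}$, so incorrect logits never increase. Define $U_k$ by

$$m\log U_k=\sum_{i\in\mathcal S_+}\theta_{k,i}=-\sum_{j\in\mathcal S_-}\theta_{k,j},\qquad\text{so that}\qquad U_{k+1}=U_ke^{\eta_k\bar r_k\varepsilon_k/m}.\tag{7}$$

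**Lemma 1.** *For REINFORCE, $R_k\ge c$, even if the schedule is unbounded. Under Assumption 1, for each fixed $q>0$,*

$$Z_k\asymp\max_{i\in\mathcal S_+}e^{\theta_{k,i}},\qquad\varepsilon_k\asymp\frac1{U_kZ_k},\qquad U_{k+1}^q-U_k^q\asymp\frac{\eta_k\bar r_kU_k^{q-1}}{Z_k}.\tag{8}$$

*Proof.* The largest correct logit is at least $(m/s)\log U_0$, and the incorrect logits are at most their initial values. This gives $R_k\ge c$ and the first relation.

If two incorrect logits differ by $x\ge0$, their next difference lies in $[x-\bar\eta,x]$. All such differences therefore stay bounded. Hence $e^{\theta_{k,j}}\asymp1/U_k$ on $\mathcal S_-$, which is the second relation. The third follows from the second and (7), since the exponent in (7) is bounded. □

For $i\in\mathcal S_+$, the coordinate $g_{k,i}$ averages $G$ independent copies of $h_i=r(Y)(\mathbf 1\{Y=i\}-\pi_{k,i})$, where $r$ is the reward. This variable has mean $\pi_{k,i}\varepsilon_k$ and second moment $\pi_{k,i}(1-\pi_{k,i})^2+(R_k-\pi_{k,i})\pi_{k,i}^2$. Thus

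$$a_k=\eta_kR_k\varepsilon_k,\qquad G^{-1}\pi_{k,i}(1-\pi_{k,i})^2\le\mathbb E_kg_{k,i}^2\le\pi_{k,i}.\tag{9}$$

The values of $h_i-h_j$ at $Y=i$ and $Y=j$ differ by $2$, so its variance is at least $4\pi_{k,i}\pi_{k,j}$. Together with $R_k\ge c$, this proves (6).

**GRPO update.** Suppose the group has $n_+\in\{1,\dots,G-1\}$ successes. The advantages sum to zero, so for $i\in\mathcal S_+$,

$$g_{k,i}=\frac{N_i}{G}\sqrt{\frac{G-n_+}{n_+}}\ge0,$$

where the counts $(N_i)$ are multinomial with parameters $n_+$ and $\boldsymbol p_k$. Given $n_+$, the mean of $g_{k,i}$ is $p_{k,i}\sqrt{n_+(G-n_+)}/G$, and the variance of $g_{k,i}-g_{k,j}$ is at least $4p_{k,i}p_{k,j}/G^2$. Hence (6) holds with $a_k\asymp\eta_k$.

**Martingale tools.** We use the following standard facts (Durrett, 2019, Chapter 4).

- **(M1)** A martingale with bounded increments converges almost surely on the event that it is bounded above. It also converges almost surely on the event that its predictable variation is finite.
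- **(M2)** If $x_k\in[0,C]$ is $\mathcal F_{k+1}$-measurable, the ratio of $1+\sum_{j<k}x_j$ to $1+\sum_{j<k}\mathbb E_jx_j$ has an almost-sure limit in $(0,\infty)$. This is the conditional Borel–Cantelli lemma, in the form given by the martingale strong law.
- **(M3)** If an event determined by the trajectory has $\Pr_k$-probability at least $c$ for all large $k$, it has probability one. This follows from Lévy's zero–one law.

The next lemma is a version of the argument of Robbins and Siegmund (1971).

**Lemma 2.** *Let $x_k\ge0$ be adapted. Let $A_k\ge1$ be nondecreasing, with $A_{k+1}$ measurable for $\mathcal F_k$. If $\mathbb E_kx_{k+1}\le x_k+C(A_{k+1}-A_k)$, then $x_k\lesssim A_k^q$ for every $q>1$.*

*Proof.* Since $(A_{k+1}-A_k)A_{k+1}^{-q}\le\int_{A_k}^{A_{k+1}}t^{-q}\,\mathrm dt$, the process $x_kA_k^{-q}+CA_k^{1-q}/(q-1)$ is a nonnegative supermartingale. It is therefore almost surely bounded. □

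**A second form of the test.** For nondecreasing sequences $b_k\ge0$ and $0<x_k\to\infty$, exchanging the order of summation gives

$$\mathcal A(b;x):=\sum_{k\ge0}b_k\Big(\frac1{x_k}-\frac1{x_{k+1}}\Big)=\frac{b_0}{x_0}+\sum_{k\ge0}\frac{b_{k+1}-b_k}{x_{k+1}}.\tag{10}$$

By the right side, finiteness is unchanged when $x$ is replaced by a sequence within constant factors of it. Comparison with $\int_1^\infty t^{-2}\,\mathrm dt$ gives $\mathcal A(1+\log L;L)<\infty$. Finally, $L_{k+1}\asymp L_k$ and $\log(W_{k+1}/W_k)\asymp\eta_k^2T_k^{-\alpha}/W_k$, so

$$\mathcal I(\eta)<\infty\iff\mathcal A(\log W;L)<\infty.\tag{11}$$

### A.2 The Noise Clock

This subsection concerns REINFORCE. Define

$$V_k=1+\sum_{j<k}\frac{\eta_j^2}{Z_j},\qquad Q_k=\sum_{j<k}\eta_j^2\sum_{i\in\mathcal S_+}\pi_{j,i}(1-\pi_{j,i})^2.$$

We begin with bounds that hold on both sides of the threshold.

**Proposition 1 (growth of the logits).** *For every $i\in\mathcal S_+$:*

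1. *$e^{-\theta_{k,i}}\lesssim V_k^{1/\alpha}$.*
2. *$V_k\lesssim U_k\lesssim T_k\lesssim U_k^{m+1}V_k^{(s-1)/\alpha}$, and $R_k\to1$ almost surely.*
3. *$m\log U_k-\Lambda_k$ converges almost surely, $L_k\lesssim\Lambda_k\lesssim L_k$, and $|\theta_{k,i}|\lesssim L_k$.*
4. *$Q_k\lesssim L_k^3$.*

*Proof.* (1) For $|x|\le\bar\eta$ we have $e^{-x}\le1-x+Cx^2$. Since $\mathbb E_kg_{k,i}\ge0$, (9) gives

$$\mathbb E_ke^{-\theta_{k+1,i}}\le e^{-\theta_{k,i}}(1+C\eta_k^2\pi_{k,i})=e^{-\theta_{k,i}}+C(V_{k+1}-V_k).$$

Apply Lemma 2 with $q=1/\alpha$.

(2) By (8) with $q=1$, (M2) and $R_k\ge c$,

$$U_k\lesssim1+\sum_{j<k}\frac{\eta_j}{Z_j}\lesssim U_k.\tag{12}$$

This gives $V_k\lesssim U_k\lesssim T_k$. The largest correct logit equals $m\log U_k$ minus the sum of the other $s-1$. By part 1, therefore, $Z_k\lesssim U_k^mV_k^{(s-1)/\alpha}$. Sum (8) with $q=m+1$ and use the monotonicity of $V$ to obtain

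$$U_k^{m+1}\gtrsim V_k^{-(s-1)/\alpha}\Big(1+\sum_{j<k}\eta_j\bar r_j\Big)\gtrsim V_k^{-(s-1)/\alpha}\,T_k,$$

where the last step is (M2). In particular $T_k\lesssim U_k^C$, so $U_k\to\infty$ and $\varepsilon_k\le C/U_k\to0$.

(3) The process $m\log U_k-\Lambda_k$ is a martingale with increments $\eta_k\varepsilon_k(\bar r_k-R_k)$. Their conditional variances are at most

$$\eta_k^2\varepsilon_k^2\le C\,\frac{V_{k+1}-V_k}{U_k^2}\lesssim\frac{V_{k+1}-V_k}{V_{k+1}^2},$$

using $V_{k+1}\asymp V_k\lesssim U_k$. The right side is summable, so the martingale converges by (M1). Since $U_k\lesssim T_k\lesssim U_k^C$, we get $L_k\lesssim\Lambda_k\lesssim L_k$. Parts 1 and 2 give $-\theta_{k,i}\lesssim L_k$ for every correct $i$, and then (7) gives $\theta_{k,i}\lesssim L_k$.

(4) Let $M_k=\theta_{k,i}-\theta_{0,i}-\sum_{j<k}a_jp_{j,i}$. This is a martingale, and $|M_k|\lesssim L_k$ by part 3. For an integer $K$, let $\sigma$ be the first $k$ with $|M_k|>KL_k$. The predictable variation satisfies

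$$\mathbb E\langle M\rangle_{k\wedge\sigma}=\mathbb EM_{k\wedge\sigma}^2\le(K+2\bar\eta)^2L_k^2.$$

Since $\sum_kL_k^2(L_k^{-3}-L_{k+1}^{-3})\le3$, the series $\sum_k\langle M\rangle_{k\wedge\sigma}(L_k^{-3}-L_{k+1}^{-3})$ is almost surely finite. Its tail from $k$ is at least $\langle M\rangle_{k\wedge\sigma}L_k^{-3}$. Almost surely $\sigma=\infty$ for some $K$, so $\langle M\rangle_k\lesssim L_k^3$. Hence

$$\sum_{j<k}\eta_j^2\,\mathbb E_jg_{j,i}^2\le\langle M\rangle_k+\bar\eta\Lambda_k\lesssim L_k^3.$$

Sum over $i$ and use (9). □

We can now compare the random clock with the deterministic one.

**Proposition 2 (comparison of clocks).** *We have $V_k\lesssim L_k^{3(s-1)}W_k$. If the schedule is almost nonincreasing, then also $V_k\gtrsim(W_k/L_k)^\kappa$, where $\kappa=m/(m+s-1)$.*

*Proof.* Let $i$ have the second largest correct logit at time $j$. Then $\pi_{j,i}\le1/2$. Also, $\theta_{j,i}$ is at least the average of the lowest $s-1$ correct logits, so $e^{\theta_{j,i}}\ge(U_j^m/Z_j)^{1/(s-1)}$. Therefore

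$$\sum_{j<k}\eta_j^2\,U_j^{m/(s-1)}Z_j^{-s/(s-1)}\le4Q_k.$$

Hölder's inequality with exponents $s/(s-1)$ and $s$ gives

$$(V_k-1)^s\le(4Q_k)^{s-1}\sum_{j<k}\eta_j^2U_j^{-m}.$$

By Proposition 1(2), $U_j^{-m}\lesssim T_j^{-\alpha}V_j^{s-1}$. Together with Proposition 1(4), this yields

$$(V_k-1)^s\lesssim L_k^{3(s-1)}V_k^{s-1}W_k.$$

The first claim follows when $V_k\ge2$, and it is trivial otherwise.

For an almost nonincreasing schedule, (12) and Proposition 1(2) give

$$V_k\ge c\,\eta_k\Big(1+\sum_{j<k}\frac{\eta_j}{Z_j}\Big)\gtrsim\eta_kU_k\gtrsim\eta_kT_k^{1-\alpha}V_k^{-(s-1)/m}.$$

Thus $\eta_kT_k^{1-\alpha}\lesssim V_k^{1/\kappa}$. Since $\sum_{j<k}\eta_j/T_j\le CL_k$,

$$W_k=1+\sum_{j<k}\big(\eta_jT_j^{1-\alpha}\big)\frac{\eta_j}{T_j}\lesssim V_k^{1/\kappa}L_k.\qquad\square$$

### A.3 Selection of a Single Response

The results of this subsection hold for both estimators. Fix distinct $i,j\in\mathcal S_+$ and let

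$$D_k=\max_{u\in\mathcal S_+}\theta_{k,u}-\min(\theta_{k,i},\theta_{k,j})\ge0.\tag{13}$$

This gap is small only when $i$ and $j$ nearly share the lead. We first show that such a tie cannot persist.

**Proposition 3 (ties do not persist).** *For any deterministic weights $\omega_k>0$, almost surely,*

$$\sum_k\omega_ka_k=\infty\quad\Longrightarrow\quad\sum_k\omega_ka_k(1\wedge D_k)=\infty.$$

*Proof.* Choose $\mathcal F_k$-measurable indices $u\in\mathcal S_+$ and $v\in\{i,j\}$ attaining the maximum and minimum in (13). They can be taken distinct, even if $D_k=0$. Then $p_{k,u}\ge1/s$ and $p_{k,v}=p_{k,u}e^{-D_k}$. Let $\xi_k$ be $g_{k,u}-g_{k,v}$ minus its conditional mean, which is nonnegative. Since $D_{k+1}\ge\theta_{k+1,u}-\theta_{k+1,v}$, (6) gives

$$D_{k+1}\ge D_k+\eta_k\xi_k,\qquad\mathbb E_k\xi_k=0,\qquad|\xi_k|\le4,\qquad ce^{-D_k}\le\mathbb E_k\xi_k^2\le4.\tag{14}$$

*Anti-concentration.* Put $B=2+2\bar\eta^2$. We claim that there is $c_0\in(0,1)$ such that, for all $k<l$ with $\beta^2:=\sum_{t=k}^{l-1}\eta_t^2\le B$,

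$$\Pr\nolimits_k(D_l\ge c_0\beta)\ge c_0.\tag{15}$$

Let $\sigma$ be the first $t\ge k$ with $D_t\ge6\sqrt B$. On $\{\sigma<l\}$, (14) and Chebyshev's inequality give $\Pr(D_l\ge3\sqrt B\mid\mathcal F_\sigma)\ge1/2$. This proves (15) when $\Pr_k(\sigma<l)\ge1/2$.

Otherwise, let $H=\sum_{t=k}^{l-1}\eta_t\xi_t$. By (14), $\mathbb E_kH^2\ge c\beta^2$. The Azuma–Hoeffding inequality gives $\mathbb E_kH^4\le C\beta^4$. From $\mathbb E_kH^2\le(\mathbb E_k|H|)^{2/3}(\mathbb E_kH^4)^{1/3}$ we get $\mathbb E_kH^+=\frac12\mathbb E_k|H|\ge c\beta$. The Paley–Zygmund inequality for $H^+$ now gives $\Pr_k(H\ge c\beta)\ge c$. Since $D_l\ge H$, (15) follows.

*The case $\sum_k\eta_k^2<\infty$.* Here $\sum_k\eta_k\xi_k$ converges, and $D_k-\sum_{t<k}\eta_t\xi_t$ is nondecreasing. Thus $D_k$ has a limit $D_\infty\in[0,\infty]$. For large $k$, letting $l\to\infty$ in (15) gives $\Pr_k(D_\infty\ge c_0\eta_k)\ge c_0$. By (M3), $D_\infty>0$ almost surely, which proves the implication.

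*The case $\sum_k\eta_k^2=\infty$.* Cut time into deterministic blocks $[k_n,k_{n+1})$, on each of which the sum of $\eta_t^2$ lies in $[1,1+\bar\eta^2]$. Fix $n\ge1$, set $k=k_{n-1}$, and let $l$ range over $[k_n,k_{n+1})$. By (15), $\Pr_k(D_l\ge c_0)\ge c_0$.

To handle the dependence between $a_l$ and $D_l$, we find $\mathcal F_k$-measurable $\hat a_l>0$ and a variable $\Xi\ge0$ with

$$ce^{-2\Xi}\hat a_l\le a_l\le Ce^{2\Xi}\hat a_l,\qquad\mathbb E_ke^{2\Xi}\le C,\tag{16}$$

uniformly in $n$. For GRPO, take $\hat a_l=\eta_l$ and $\Xi=0$.

For REINFORCE, let $\ell_t=\log(R_t/\varepsilon_t)$, and let $\boldsymbol p_t^-$ be the policy conditioned on failure. As a function of the logits, $\ell_t$ has gradient $(\boldsymbol p_t,-\boldsymbol p_t^-)$ and a bounded Hessian. Hence

$$\ell_{t+1}-\ell_t=a_t\big(\|\boldsymbol p_t\|_2^2+\|\boldsymbol p_t^-\|_2^2\big)+\eta_t\zeta_t+O(\eta_t^2),$$

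where the $\zeta_t$ are bounded martingale differences. Let $\chi_t$ be the sum of the last two terms over steps $k,\dots,t-1$, and put $\Xi=\max_{k\le t\le k_{n+1}}|\chi_t|$. The maximal Azuma–Hoeffding inequality gives $\mathbb E_ke^{2\Xi}\le C$.

The sequence $y_t=\ell_t-\chi_t$ has bounded increments $y_{t+1}-y_t\asymp a_t\asymp\eta_te^{-\ell_t}$. Thus $e^{y_{t+1}}-e^{y_t}\asymp\eta_te^{-\chi_t}$. Summing shows that $e^{y_l}$ is within a factor $Ce^{\Xi}$ of $e^{\ell_k}+T_l-T_k$. Since $a_l\asymp\eta_le^{-y_l-\chi_l}$, this proves (16) with $\hat a_l=\eta_l/(e^{\ell_k}+T_l-T_k)$.

Now define the block sums

$$X_n=\sum_l\omega_la_l,\qquad X_n'=\sum_l\omega_la_l(1\wedge D_l),\qquad\hat X_n=\sum_l\omega_l\hat a_l.$$

Choose a constant $K$ with $\Pr_k(\Xi>K)\le c_0/2$. The fraction

$$\Phi=\hat X_n^{-1}\sum_l\omega_l\hat a_l\,\mathbf 1\{D_l\ge c_0,\ \Xi\le K\}\in[0,1]$$

satisfies $\mathbb E_k\Phi\ge c_0/2$. By (16), we have $1\wedge X_n'\ge c\,\Phi\,(1\wedge\hat X_n)$ and $1\wedge X_n\le Ce^{2\Xi}(1\wedge\hat X_n)$. Therefore

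$$\mathbb E_{k_{n-1}}[1\wedge X_n]\le C\,\mathbb E_{k_{n-1}}[1\wedge X_n'].$$

Both $X_n$ and $X_n'$ are $\mathcal F_{k_{n+1}}$-measurable. Apply (M2) to their truncations, separately along even and odd $n$. It shows that $\sum_nX_n'<\infty$ implies $\sum_nX_n<\infty$ almost surely. □

The next proposition selects a winner whenever the correct logits do not fall too far.

**Proposition 4 (one response takes all the drift).** *Suppose $x_k\lesssim\Lambda_k\lesssim x_k$ for a deterministic sequence $x_k\to\infty$. Suppose also that, almost surely, there is a nondecreasing sequence $b_k\ge1$, not necessarily adapted, with*

$$\min_{i\in\mathcal S_+}\theta_{k,i}\ge1-b_k,\qquad\Big|\sum_{i\in\mathcal S_+}\theta_{k,i}-\Lambda_k\Big|\le b_k,\qquad\mathcal A(b;\Lambda)<\infty.$$

*Then $\boldsymbol f_k=(\theta_{k,i}/\Lambda_k)_{i\in\mathcal S_+}$ converges almost surely to a vertex $\boldsymbol e_I$ of the simplex. In particular, $\boldsymbol p_k\to\boldsymbol e_I$.*

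*Proof.* Put $\lambda_k=a_k/\Lambda_{k+1}$ and $\delta_k=b_k/\Lambda_k$. Since $\prod_{j<k}(1-\lambda_j)=1/\Lambda_k\to0$, we have $\sum_k\lambda_k=\infty$. Also $\sum_k\lambda_k\delta_k=\mathcal A(b;\Lambda)<\infty$. The tail of this series from $k$ is at least $\delta_k$, so $\delta_k\to0$. By (6),

$$f_{k+1,i}=f_{k,i}+\lambda_k(p_{k,i}-f_{k,i})+\frac{\eta_k(g_{k,i}-\mathbb E_kg_{k,i})}{\Lambda_{k+1}},\tag{17}$$

and the last term is a bounded martingale difference.

*Majorization.* Let $w_i=\theta_{k,i}+b_k\ge1$ and $\tilde f_{k,i}=w_i/\sum_{j\in\mathcal S_+}w_j$. The hypotheses give $\|\tilde{\boldsymbol f}_k-\boldsymbol f_k\|_\infty\le(s+2)\delta_k$, so $\boldsymbol f_k$ is bounded. The ratio $p_{k,i}/\tilde f_{k,i}$ is proportional to $e^{w_i}/w_i$, which is increasing on $[1,\infty)$. Let $\mathcal H_{k,d}$ index the $d$ largest correct logits, with ties broken by index. The $\tilde{\boldsymbol f}_k$-weighted mean of the ratio on $\mathcal H_{k,d}$ is then at least its overall mean, which is $1$. That is,

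$$\Delta_{k,d}:=\sum_{i\in\mathcal H_{k,d}}(p_{k,i}-\tilde f_{k,i})\ge0.$$

*Convergence.* Let $F_{k,d}$ be the sum of the $d$ largest coordinates of $\boldsymbol f_k$. Summing (17) over $\mathcal H_{k,d}$ gives

$$F_{k+1,d}\ge F_{k,d}+\lambda_k\Delta_{k,d}-C\lambda_k\delta_k+M_{k+1}-M_k,$$

where $M$ is a martingale with bounded increments whose definition does not involve $b$. Since $F_{k,d}$ is bounded, $M$ is bounded above, and it converges by (M1). The sequence $F_{k,d}-M_k+C\sum_{j<k}\lambda_j\delta_j$ is then bounded, with increments at least $\lambda_k\Delta_{k,d}\ge0$. Hence $F_{k,d}$ converges and $\sum_k\lambda_k\Delta_{k,d}<\infty$.

It follows that the sorted version of $\boldsymbol f_k$ converges, so $\boldsymbol f_k$ has finitely many limit points. Its increments tend to zero by (17). It therefore converges to a point $\boldsymbol f_\infty$ of the simplex. Each coordinate of $\boldsymbol p_k-\tilde{\boldsymbol f}_k$ has the form $\Delta_{k,d}-\Delta_{k,d-1}$, with $\Delta_{k,0}=0$, so

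$$\sum_k\lambda_k\|\boldsymbol p_k-\boldsymbol f_k\|_\infty<\infty.\tag{18}$$

In particular, $\boldsymbol p_k\to\boldsymbol f_\infty$ along a subsequence.

*The limit is a vertex.* Suppose $f_{\infty,i}>0$ and $f_{\infty,j}>0$ for some $i\ne j$. Take $D_k,u,v$ as in the proof of Proposition 3. Then $D_k$ is bounded along the subsequence just found. Since $D_k/\Lambda_k$ is a continuous function of $\boldsymbol f_k$, it converges, and its limit must be $0$. For all large $k$, therefore,

$$p_{k,u}-p_{k,v}\ge\frac{1-e^{-D_k}}s\ge\frac{1\wedge D_k}{2s},\qquad f_{k,u}-f_{k,v}=(1\wedge D_k)\frac{1\vee D_k}{\Lambda_k}\le\frac{1\wedge D_k}{4s}.$$

Subtracting gives $1\wedge D_k\le8s\|\boldsymbol p_k-\boldsymbol f_k\|_\infty$. By (18), $\sum_k\lambda_k(1\wedge D_k)<\infty$, while $\sum_k\lambda_k=\infty$. Proposition 3 with $\omega_k=1/x_{k+1}$ shows that this has probability zero. There are finitely many pairs $i,j$, so $\boldsymbol f_\infty$ is almost surely a vertex $\boldsymbol e_I$. Then $\theta_{k,I}-\theta_{k,i}\to\infty$ for every other correct $i$. □

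### A.4 Return of Every Correct Response

We now turn to the divergent side of the test.

**Proposition 5 (every correct response returns).** *For REINFORCE with an almost nonincreasing schedule and $\mathcal I(\eta)=\infty$, almost surely $\limsup_kp_{k,i}=1$ for every $i\in\mathcal S_+$.*

*Proof.* Fix $i$ and integers $K\ge2$ and $k_0\ge0$. Constants in this proof may depend on them. Let $\sigma$ be the first $k\ge k_0$ at which one of the following fails:

$$p_{k,i}\le1-\frac1K,\qquad\theta_{k,i}\le KL_k,\qquad Q_k\le KL_k^3,\qquad V_k\ge\frac1K\Big(\frac{W_k}{L_k}\Big)^\kappa.$$

By Propositions 1 and 2, almost every path with $\limsup_kp_{k,i}<1$ has $\sigma=\infty$ for some $K$ and $k_0$. It suffices to prove $\Pr(\sigma=\infty)=0$.

Fix $N\ge k_0$, and note that $\eta_j^2\pi_{j,i}=e^{\theta_{j,i}}(V_{j+1}-V_j)$. On $\{\sigma>N\}$ we have $1-\pi_{j,i}\ge1/K$ for $k_0\le j\le N$. Hence, on this event,

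$$V_N\min_{k_0\le j\le N}e^{\theta_{j,i}}\le e^{\theta_{k_0,i}}V_{k_0}+K^2Q_N\le CL_N^3.$$

By the lower bound on $V_N$, the logit is then at most $-h_N$ at some time in $[k_0,N]$, where

$$h_N=\kappa\log W_N-(3+\kappa)\log L_N-C$$

is deterministic.

Suppose $h_N>0$, and let $\tau$ be the first $j\ge k_0$ with $\theta_{j,i}\le-h_N$. We have just shown that $\tau\wedge\sigma\le N$. On $\{\sigma>N\}$, the stopped logit $\theta_{\tau\wedge\sigma,i}$ is at most $-h_N$. On $\{\sigma\le N\}$, it is at most $CL_\sigma$, by the definition of $\sigma$ and the bounded increments. Optional stopping for the submartingale $\theta_{k,i}$ gives

$$\theta_{0,i}\le\mathbb E\,\theta_{\tau\wedge\sigma,i}\le-h_N\Pr(\sigma>N)+C\,\mathbb E\big[L_\sigma\mathbf 1\{\sigma\le N\}\big].$$

Consequently,

$$h_N^+\Pr(\sigma=\infty)\le C+C\,\mathbb E\big[L_\sigma\mathbf 1\{\sigma\le N\}\big],\tag{19}$$

which also holds trivially when $h_N\le0$.

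Multiply (19) by $1/L_N-1/L_{N+1}$ and sum over $N\ge k_0$. The right side has a finite sum, because $L_\sigma\sum_{N\ge\sigma}(1/L_N-1/L_{N+1})=1$ on $\{\sigma<\infty\}$. On the left, (11) and $\mathcal A(1+\log L;L)<\infty$ give

$$\sum_{N\ge k_0}h_N^+\Big(\frac1{L_N}-\frac1{L_{N+1}}\Big)=\infty.$$

Hence $\Pr(\sigma=\infty)=0$. □

### A.5 Proofs of the Main Results

*Proof of Theorem 1.* Proposition 1(2) gives $R_k\to1$.

(a) Take $x_k=L_k$ and $b_k=K(1+\log W_k+\log L_k)$, with $K$ a sufficiently large random constant. Propositions 1 and 2 give the first two requirements on $b$ in Proposition 4. The third follows from (10), (11) and $L_k\lesssim\Lambda_k$. Thus $\boldsymbol p_k\to\boldsymbol e_I$, and $\theta_{k,i}=o(L_k)$ for every correct $i\ne I$. Summing over a class gives the limit of $\nu^+_{k,z}$.

For the rates, (7) and (8) now give $Z_k=U_k^mT_k^{o(1)}$. By (M2), $T_k\lesssim1+\sum_{j<k}\eta_j\bar r_j\le T_k$. Summing (8) with $q=m+1$ therefore yields

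$$T_k^{1-\delta}\lesssim U_k^{m+1}\lesssim T_k^{1+\delta}\qquad\text{for every }\delta>0.$$

Hence $U_k=T_k^{1-\alpha+o(1)}$ and $Z_k=T_k^{\alpha+o(1)}$. Substituting into $p_{k,i}=e^{\theta_{k,i}}/(R_kZ_k)$ and $\varepsilon_k\asymp1/(U_kZ_k)$ proves (4).

(b) Proposition 5 gives the upper limits. Applying it to a different correct response, or to a response in a different class, gives the lower limits. □

*Proof of Theorem 2.* For GRPO, $\Lambda_k\asymp T_k$ and the correct logits are nondecreasing. The martingale $M_k=\sum_{i\in\mathcal S_+}\theta_{k,i}-\Lambda_k$ satisfies $\mathbb E_kM_{k+1}^2\le M_k^2+C(T_{k+1}-T_k)$. Lemma 2 with $q=3/2$ gives $|M_k|\lesssim T_k^{3/4}$. Since $\mathcal A(T^{3/4};T)\le\int_e^\infty t^{-5/4}\,\mathrm dt<\infty$, Proposition 4 applies with $x_k=T_k$ and $b_k=KT_k^{3/4}$. □

*Proof of Corollary 1.* If $\gamma>1$, the updates are absolutely summable and the logits have finite limits. If $\gamma=1$, then $\mathcal I(\eta)\le\sum_k\eta_k^2<\infty$.

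If $0\le\gamma<1$, then for large $k$ we have $T_k\asymp k^{1-\gamma}$ and $\eta_k^2T_k^{-\alpha}\asymp k^{-q}$, where $q=(m+(m+2)\gamma)/(m+1)$. There are three cases.

- For $\gamma>1/(m+2)$, we have $q>1$, and (3) converges.
- For $\gamma=1/(m+2)$, we have $W_k\asymp\log k$. The terms of (3) have order $1/(k\log^2k)$, and the series converges.
- For $\gamma<1/(m+2)$, we have $W_k\asymp k^{1-q}$. The terms have order $1/(k\log k)$, and the series diverges.

Theorem 1 applies in each case.

For $\gamma<0$ we use a commitment argument in the spirit of Mei et al. (2021). At time $k$, let $u$ be a most likely correct response, so that $\pi_{k,u}\ge c$ by Lemma 1. Consider the path on which every sample from step $k$ on equals $u$. Along it, the logit of $u$ rises and all others fall. The odds $x_l=\pi_{l,u}/(1-\pi_{l,u})$ therefore satisfy

$$x_{l+1}\ge x_le^{\eta_l(1-\pi_{l,u})}\ge x_l+\eta_l\pi_{l,u}\ge x_l+c\,\eta_l.$$

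Thus $x_l\ge c(1+l-k)^{1+|\gamma|}$, with $c$ independent of $k$. The path collapses, and its conditional probability is

$$\prod_{l\ge k}(1+1/x_l)^{-G}\ge\exp\Big(-G\sum_{l\ge k}1/x_l\Big)\ge c.$$

By (M3), collapse has probability one. □

*Proof of Corollary 2.* Let $\varphi(k)=\exp(\log k/(\log\log k)^\rho)$. The derivative of $\log\varphi$ with respect to $\log k$ is eventually positive and tends to zero. Hence $\varphi$ is eventually increasing and slowly varying, $\eta_k$ is eventually decreasing, and $T_k\asymp k\eta_k$.

For large $k$ this gives $\eta_k^2T_k^{-\alpha}\asymp\varphi(k)^{2-\alpha}/k$, and so

$$c\,\varphi(k)^{2-\alpha}\le W_k\le C\varphi(k)^{2-\alpha}\log k.$$

Therefore $\log W_k\asymp\log k/(\log\log k)^\rho$. Since $1/L_k-1/L_{k+1}\asymp1/(k\log^2k)$, the series $\mathcal A(\log W;L)$ converges exactly when

$$\sum_{k\ge3}\frac1{k\log k\,(\log\log k)^\rho}<\infty,$$

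that is, when $\rho>1$. The claim follows from (11) and Theorem 1. □
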